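# Control under Hidden External Influence: An Inverse-Square Threshold for Finite Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes whose transitions are perturbed by a non-Markovian process of external events. If the agent observes the events and their influence is summable in their age, a finite history is known to suffice for near-optimal control. We ask what happens when the events are hidden, so that the agent can remember only its own states and actions. Summability is then no longer enough. Assuming that the one-step laws under different histories overlap, we prove that an influence of $\beta/t^2$ at age $t$ guarantees near-optimal finite-window policies **if and only if $\beta\le1$**. For every $\beta>1$ there is an environment with independent events in which every window, however long, loses a constant amount. For influence $t^{-p}$ with $p>2$, the optimal worst-case loss of a window of length $T$ has order $T^{1-p}$. For exponentially decaying influence the loss is exponentially small, improving a recent stretched-exponential bound. For $p$ below the golden ratio, finite windows can fail even when the influence is arbitrarily weak.

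## 1. Introduction

The dynamics of a Markov decision process (MDP) are often disturbed by events that the agent does not control and whose effects fade slowly. Ayyagari, Eega and Dukkipati (2023) model this with two summable sequences. An event of age $t$ moves the law of the next state by at most $M_t$ in total variation, and the law of the next event by at most $N_t$. They show that an agent with discount factor $\gamma$ that remembers $T$ steps of events loses at most
$$\frac{2}{(1-\gamma)^2}\sum_{t>T}(M_t+N_t).$$

This guarantee requires the events to be observed. A trader, however, may see prices without seeing the shocks that move them, and a robot may feel its wheels slip without knowing when it rained. Such an agent can keep only a window of recent states and actions. *Is such a window almost as good as the entire record of states and actions?*

One might expect so, since old events have little effect on the dynamics. But a state can reveal a relation between an old event and a recent one. These relations can form chains that carry information from the remote past to the present, although no single event has a lasting effect. We determine the rate of decay at which this becomes possible.

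**Contributions.**

**(1)** We prove that windows are asymptotically optimal when $M_t+N_t\le t^{-2}$ for large $t$. The state, action and mark spaces are arbitrary Borel spaces, and we need no lower bounds on densities.

**(2)** We show that the constant $1$ in this condition cannot be increased, even if the agent has additional finite memory.

**(3)** For decay $t^{-p}$ with $p>2$, we obtain the rate $T^{1-p}$ and show that it is optimal. For exponential decay we obtain an exponential rate. The best previous bound in that case (Leon and Kara, 2026) is exponential in $\sqrt T$ and needs a smallness condition.

**(4)** For $1<p<(1+\sqrt5)/2$, we show that windows can fail with $M_t=\varepsilon(t+1)^{-p}$, however small $\varepsilon$ is.

## 2. Preliminaries and Notation

For probability measures $\mu,\nu$ and $0<\sigma\le\frac12$, write
$$\mathsf{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|,\qquad A_\sigma(\mu,\nu)=\int(d\mu)^{1-\sigma}(d\nu)^\sigma\in[0,1].$$
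We call $A_\sigma$ the affinity. Since $x^{1-\sigma}y^\sigma\le(1-2\sigma)x+2\sigma\sqrt{xy}$ and $\mathsf{TV}^2\le2(1-A_{1/2})$,
$$\sigma\,\mathsf{TV}(\mu,\nu)^2\le1-A_\sigma(\mu,\nu).\tag{1}$$

Spaces, kernels and rewards are Borel, and policies are universally measurable. Conditional laws and densities are chosen jointly measurable in their parameters. In a discounted MDP with bounded rewards, the optimal value function is universally measurable and solves the Bellman equation. For each $\varepsilon>0$, some deterministic stationary policy attains the supremum in that equation up to $\varepsilon$ (Bertsekas and Shreve, 1978, Chapters 7 and 9).

We use one result from percolation theory.

**Theorem 1 (Marchetti, Sidoravicius and Vares, 2010).** *Open the edges $\{i,i+t\}$ of $\mathbb Z$ independently, with probability $p_1$ for $t=1$ and $p_t=1-e^{-\beta/t^2}$ for $t\ge2$. If $\beta>1$ and $p_1<1$ is sufficiently close to $1$, then with positive probability there is an infinite open path $0=i_0<i_1<i_2<\cdots$.*

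## 3. MDP Influenced by a Hidden Temporal Process

Let $\mathcal S,\mathcal A,\mathcal X$ be the spaces of states, actions and marks. The mark $0$ means that no event occurred. A history is a sequence $h=(x_0,x_1,\dots)$ with finitely many nonzero entries, where $x_t$ has age $t$. Write $h|_k=(x_0,\dots,x_{k-1})$. For a law $b$ on histories, $b|_k$ is the law of $h|_k$, which is trivial for $k=0$.

Given the state $s$, action $a$ and history $h$, the next state and mark have law
$$P_h(ds',dx'\mid s,a)=Q_h(ds'\mid s,a)\,Q^X_h(dx').$$
The history becomes $(x',h)$, and the reward is $r(s,a,s')\in[0,1]$. We assume the following for all $s,a$, where $M$ and $N$ are nonincreasing and summable.

**(A1)** If $h,h'$ differ only at age $t$, then $\mathsf{TV}(Q_h(\cdot\mid s,a),Q_{h'}(\cdot\mid s,a))\le M_t$.

**(A2)** If $h,h'$ differ only at age $t$, then $\mathsf{TV}(Q^X_h,Q^X_{h'})\le N_t$.

**(A3)** There is $\eta>0$ such that $\mathsf{TV}(P_h(\cdot\mid s,a),P_{h'}(\cdot\mid s,a))\le1-\eta$ for all $h,h'$.

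The first two are the influence assumptions of Ayyagari et al. The overlap assumption (A3) holds whenever $\sum M_t<1$ and $\sum N_t<1$. Without it, windows can fail even for influence of finite range (Section 7).

A *modulus* is a sequence $1>v_0\ge v_1\ge\dots>0$, tending to zero, such that
$$\mathsf{TV}(P_h(\cdot\mid s,a),P_{h'}(\cdot\mid s,a))\le v_k\quad\text{whenever }h|_k=h'|_k.\tag{2}$$
Changing one mark at a time shows that (2) holds if $v_k\ge\min\{1-\eta,\sum_{t\ge k}(M_t+N_t)\}$.

The agent knows the model and observes only $y_n=(s_0,a_0,\dots,s_n)$. A *policy* chooses $a_n$ from $y_n$. A *$T$-window policy* uses only the time $n$, fresh randomness, and
$$w_n=(s_{n-T},a_{n-T},\dots,s_n).$$
Let $r_n=r(s_n,a_n,s_{n+1})$ and $G_n=\sum_{j\ge0}\gamma^jr_{n+j}$. We measure the price of a window by
$$\mathcal L_T=\inf_\pi\ \sup\ \big(\mathsf E^{\pi'}G_n-\mathsf E^{\pi'\text{ before time }n,\ \text{then }\pi}\,G_n\big).$$
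The infimum is over $T$-window policies. The supremum is over initial states, laws of the initial history, times $n\ge T$, and policies $\pi'$. The benchmark therefore remembers all states and actions, but it does not see the events either.

### 3.1 Example

Take the discrete Hawkes process of Ayyagari et al. Its base intensity and excitation coefficients satisfy $\sum_{t\ge0}\alpha_t<1$, and its clipped Gaussian marks have regression coefficients $\alpha'_t$. Let the next state be $F(s,a)+\sum_t\alpha''_tx_t$ plus standard Gaussian noise.

If the three sequences are $O(t^{-p})$ with $p>1$, then $M_t+N_t=O(t^{-p})$. Assumption (A3) holds because the next mark is $0$ with probability at least $1-\sum\alpha_t$, and the history shifts the mean of the next state by a bounded amount.

## 4. Guarantees for the Existence of Almost-Optimal Window Policies

**Theorem 2.** *Assume (A1)–(A3). In parts (1) and (2), the constants depend only on $\eta$, $M$, $N$ and the stated decay bounds.*

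*(1) If $M_t+N_t\le\beta t^{-2}$ for all large $t$, then*
$$(1-\gamma)^2\mathcal L_T=\begin{cases}O\big(T^{-(1-\beta)/2}\log T\big),&0<\beta<1,\\ O\big((\log\log T)^{-1/4}\big),&\beta=1.\end{cases}$$

*(2) If $M_t+N_t=O(t^{-p})$ with $p>2$, then $(1-\gamma)^2\mathcal L_T=O(T^{1-p})$. If $M_t+N_t$ decays exponentially, so does $(1-\gamma)^2\mathcal L_T$.*

*(3) For every $\beta>1$ there are $c>0$ and an environment satisfying (A1)–(A3), with two actions, $N_t=0$ and $M_t=\min\{1,\beta t^{-2}\}$, such that $\mathcal L_T\ge c/(1-\gamma)$ for every $T$.*

The positive parts follow from a stability theorem for the Bayes filter. Let $\Psi(b,s,a,s')$ be a Borel version of the conditional law of $(x',h)$ given $s'$, under $b(dh)P_h(ds',dx'\mid s,a)$. It is defined for every $s'$, including states that $b$ regards as impossible. Our bounds hold for every version.

Suppose the initial history has law $b_0$, and let $b'_0$ be any other law. Put
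$$b_{n+1}=\Psi(b_n,s_n,a_n,s_{n+1}),\qquad b'_{n+1}=\Psi(b'_n,s_n,a_n,s_{n+1}).$$
Then $b_n$ is the conditional law of the history $h_n$ given $y_n$, and $b'_n$ is a wrongly initialized filter.

Fix a modulus, and put $v_{-1}=1$ and $\lambda_k=v_{k-1}-v_k$. Define
$$d(b,b')=\sum_{k\ge1}\lambda_k\,\mathsf{TV}(b|_k,b'|_k),\qquad\delta(n)=\sup\mathsf E\,d(b_n,b'_n),\qquad C_T=\sum_{n=0}^{T-1}\prod_{k=0}^{n-1}(1-v_k).$$
The supremum is over $s_0,b_0,b'_0$ and policies.

**Theorem 3.**

*(1) For $T\ge3$, we have $\delta(T)^2\le e^2(1+\log^2T)/C_T$.*

*(2) If $\liminf C_T/\log T>0$, then $\delta(T)=O((\log\log T)^{-1/4})$.*

*(3) If $v_k=O(k^{-\alpha})$ with $\alpha>1$, then $\delta(T)=O(T^{-\alpha})$. If $v_k$ decays exponentially, so does $\delta(T)$.*

**Lemma 4.** $\mathcal L_T\le2\delta(T)/(1-\gamma)^2$.

Both results are proved in Section 5.

**Proof of Theorem 2(1) and (2).** In part (1), choose a modulus with $v_k=\beta/(k-1)$ for large $k$. Then $\prod_{k<n}(1-v_k)\ge cn^{-\beta}$ for $n\ge1$. Hence $C_T\ge c'T^{1-\beta}$ if $\beta<1$, and $C_T\ge c'\log T$ if $\beta=1$. In part (2), choose a modulus that is $O(k^{1-p})$ or exponentially decaying, respectively. Apply Theorem 3 and Lemma 4. ∎

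Part (3) is proved in Section 6.

## 5. A Window Filtering Algorithm

We use the finite-window model of Kara and Yüksel (2023), which Leon and Kara (2026) also use.

> **Algorithm 1.**
> 1. For each window $w$, start from the point mass at the empty history and apply $\Psi$ along $w$. Call the result $\hat b(w)$.
> 2. Form an MDP whose states are windows. From a window $w$ ending in $s$, action $a$ produces $s'\sim\int Q_h(\cdot\mid s,a)\,\hat b(w)(dh)$, earns $r(s,a,s')$, and shifts the window.
> 3. Return a stationary policy that is greedy for this MDP up to $\varepsilon$.

### 5.1 Analysis

The first lemma says that a kernel with fading memory distinguishes two laws no better than a reader who sees a random number of recent marks. Its proof is in Appendix A.

**Lemma 5.** *Let $1=\omega_{-1}\ge\omega_0\ge\omega_1\ge\cdots$ tend to zero. Let $K$ be a kernel on histories with $\mathsf{TV}(K(h),K(h'))\le\omega_k$ whenever $h|_k=h'|_k$. Then*
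$$\mathsf{TV}(bK,b'K)\le\sum_{k\ge0}(\omega_{k-1}-\omega_k)\,\mathsf{TV}(b|_k,b'|_k),$$
$$A_\sigma(bK,b'K)\ge\sum_{k\ge0}(\omega_{k-1}-\omega_k)\,A_\sigma(b|_k,b'|_k).$$

**Proof of Lemma 4.** Let $\hat V$ and $\hat q$ be the optimal value and action-value functions of the window MDP. Run any policy in the true system, and let $n\ge T$.

By Lemma 5, the true and modelled laws of $s_{n+1}$ are within $d(b_n,\hat b(w_n))$ in total variation. Conditioning on $y_{n-T}$ shows that this distance has mean at most $\delta(T)$. Since $r+\gamma\hat V\in[0,1/(1-\gamma)]$,
$$\big|\mathsf E[r_n+\gamma\hat V(w_{n+1})-\hat q(w_n,a_n)]\big|\le\frac{\delta(T)}{1-\gamma}.$$
Summing with discount gives
$$\Big|\mathsf EG_n-\mathsf E\hat V(w_n)-\sum_{j\ge0}\gamma^j\,\mathsf E\big[\hat q(w_{n+j},a_{n+j})-\hat V(w_{n+j})\big]\Big|\le\frac{\delta(T)}{(1-\gamma)^2}.$$
Each bracket in the sum is at most $0$ under any policy, and at least $-\varepsilon$ under the output of Algorithm 1. The term $\mathsf E\hat V(w_n)$ is the same for the two runs compared in $\mathcal L_T$. Subtract, and let $\varepsilon\to0$. ∎

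We turn to Theorem 3. The difficulty is that a Bayes update can increase the expected total variation distance, while the relative entropy between the filters may be infinite. We use a power of an averaged affinity instead.

Fix $T$, $s_0,b_0,b'_0$ and a policy, and let $\mathcal F_n$ be generated by $y_n$. Let $\mu_n,\mu'_n$ be the laws of $s_{n+1}$ that $b_n,b'_n$ predict from $(s_n,a_n)$. Let $L_{n+1}$ be the density of the absolutely continuous part of $\mu'_n$ with respect to $\mu_n$, evaluated at $s_{n+1}$. Then $\mathsf E[L_{n+1}\mid\mathcal F_n]\le1$.

**Lemma 6.** *There are numbers $g_0,\dots,g_{T-1}\in[0,1-v_0]$, depending only on the modulus and $T$, such that*
$$v_0\prod_{n<T}(1-g_n)\le1/C_T.\tag{3}$$
*For each $\sigma\in(0,\frac12]$ there are $\mathcal F_n$-measurable variables $R_n\in[0,1]$ such that*
$$\mathsf E[L_{n+1}^\sigma R_{n+1}\mid\mathcal F_n]\ge R_n+g_n(1-R_n)\qquad(0\le n<T),\tag{4}$$
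$$\sigma\,d(b_T,b'_T)^2\le v_0(1-R_T).\tag{5}$$

*Proof.* Write $A_n(k)=A_\sigma(b_n|_k,b'_n|_k)$, so that $A_n(0)=1$. For $k\ge1$, consider the kernel that sends $h$ to $(s',x',h|_{k-1})$. It satisfies Lemma 5 with $\omega_j=1$ for $j<k-1$ and $\omega_j=v_j$ otherwise. Its output is the next state together with the $k$ newest marks. Disintegrating the affinity of its two output laws over $s'$ gives
$$\mathsf E[L_{n+1}^\sigma A_{n+1}(k)\mid\mathcal F_n]\ge\sum_{j\ge0}\lambda_jA_n(\max\{k-1,j\}).\tag{6}$$

Let $J_0,J_1,\dots$ be auxiliary independent variables with law $(\lambda_j)_{j\ge0}$, so that $\mathsf P(J_i>k)=v_k$. Define a chain, absorbed at $0$, by
$$D_0=J_0,\qquad D_{i+1}=\max\{D_i-1,J_{i+1}\}\quad\text{if }D_i\ge1.$$
Put $m_i=\mathsf P(D_i\ge1)$. Then $m_0=v_0$ and $v_0m_i\le m_{i+1}\le m_i$. Set
$$g_n=1-\frac{m_{T-n}}{m_{T-n-1}},\qquad R_n=\frac1{m_{T-n}}\sum_{k\ge1}\mathsf P(D_{T-n}=k)\,A_n(k).$$

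Multiply (6) by $\mathsf P(D_{T-n-1}=k)$ and sum over $k\ge1$. The right side becomes $(m_{T-n-1}-m_{T-n})+m_{T-n}R_n$, which proves (4). Inequality (5) follows from Jensen's inequality and (1), because $v_0(1-R_T)=\sum_{k\ge1}\lambda_k(1-A_T(k))$.

The left side of (3) equals $m_T$. Run the same recursion from $0$ without absorption. This chain is at $0$ at time $n$ exactly when $J_{n-k}\le k$ for all $k<n$, which has probability $\prod_{k<n}(1-v_k)$. From there it stays positive through time $T$ with probability $m_{T-n-1}\ge m_T$. These events are disjoint for $n=0,\dots,T-1$, so $m_TC_T\le1$. ∎

**Proof of Theorem 3(1).** Let $q=1/(1-\sigma)\in(1,2]$. Hölder's inequality and (4) give
$$\mathsf E[R_{n+1}^q\mid\mathcal F_n]\ge\big(g_n+(1-g_n)R_n\big)^q\ge R_n^q+g_n^q(1-R_n^q).\tag{7}$$
The second inequality holds because $z\mapsto(g+(1-g)z^{1/q})^q$ is concave on $[0,1]$, with endpoint values $g^q$ and $1$. Thus $R_n^q$ is a submartingale, and
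$$\mathsf E[1-R_T]\le\mathsf E[1-R_T^q]\le\prod_{n<T}(1-g_n^q).$$

For $0<g<1$ we have
$$g^q\ge g-(q-1)g\log\tfrac1g,\qquad\log\tfrac1g\le(1-g)\log\tfrac eg,\qquad g\log\tfrac eg\le g\log T+\tfrac1T.$$
The last is the tangent bound at $g=1/T$. Consequently, also for $g=0$,
$$1-g^q\le(1-g)\exp\{(q-1)(g\log T+1/T)\}.$$

Choose $\sigma=1/(1+\log^2T)$, so that $q-1=1/\log^2T$. Put $\Pi=\prod_n(1-g_n)$, and note that $\sum_ng_n\le\log(1/\Pi)$. By (3) and $C_T\le T$,
$$v_0\,\mathsf E[1-R_T]\le e\,(v_0\Pi)^{1-1/\log T}\le e\,C_T^{-1+1/\log T}\le e^2/C_T.$$
Now apply (5). ∎

This bound is vacuous at $\beta=1$, because of the cost of taking $\sigma$ small. To reach the critical case, we increase $\sigma$ in stages. Each stage limits how often the likelihood ratio can halve afterwards, and this permits a larger $\sigma$ in the next stage.

**Proof of Theorem 3(2).** Given a starting time $n$, put $\tau_0=n$. Let $\tau_{j+1}$ be the first $i>\tau_j$ with $L_{\tau_j+1}\cdots L_i<\frac12$, or $T$ if there is no such $i\le T$. Define
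$$\chi(n,K)=\mathsf P(\tau_K<T).$$
This quantity does not depend on $\sigma$, and $\chi(0,T)=0$.

*Step 1. If $n<n'\le T$ and $\sum_{n\le i<n'}g_i\ge\Lambda>0$, then*
$$\mathsf E[1-R_{n'}]\le2\chi(n,K)+4K^\sigma/\Lambda.\tag{8}$$
Fix $j$, and put
$$W_i=L_{\tau_j+1}\cdots L_i,\qquad Z_j=\mathsf E\Big[\sum_{\tau_j\le i<\tau_{j+1}}g_i(1-R_i)\ \Big|\ \mathcal F_{\tau_j}\Big].$$
Before $\tau_{j+1}$ we have $W_i^\sigma\ge\frac12$. By (4) and optional stopping,
$$\mathsf E[W_{\tau_{j+1}}^\sigma R_{\tau_{j+1}}\mid\mathcal F_{\tau_j}]\ge R_{\tau_j}+Z_j/2,\qquad\mathsf E[W_{\tau_{j+1}}\mid\mathcal F_{\tau_j}]\le1.$$
Hölder's inequality gives $\mathsf E[R_{\tau_{j+1}}^q\mid\mathcal F_{\tau_j}]\ge R_{\tau_j}^q+(Z_j/2)^q$. Hence $\sum_{j<K}\mathsf E(Z_j/2)^q\le1$. A second application of Hölder's inequality yields
$$2K^\sigma\ge\sum_{j<K}\mathsf EZ_j\ge\sum_{n\le i<n'}g_i\big(\mathsf E[1-R_i]-\chi(n,K)\big).$$
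For $i\le n'$, (7) and $q\le2$ imply $\mathsf E[1-R_i]\ge\frac12\mathsf E[1-R_i^q]\ge\frac12\mathsf E[1-R_{n'}]$. This proves (8).

*Step 2. If $K\ge2/\sigma$, then*
$$\chi(n,K)\le4\,\mathsf E[1-R_n].\tag{9}$$
Let $W=L_{n+1}\cdots L_{\tau_K}$. Then $\mathsf EW\le1$, and (4) gives $\mathsf EW^\sigma\ge\mathsf ER_n$. The variable $1-\sigma+\sigma W-W^\sigma$ is nonnegative and has mean at most $\mathsf E[1-R_n]$. On $\{\tau_K<T\}$ we have $W^\sigma\le2^{-K\sigma}\le\frac14$, so the variable is at least $\frac14$. This proves (9).

*Step 3.* Since $g_n\le1-v_0$, we have $-\log(1-g_n)\le g_n/v_0$. By (3),
$$\sum_ng_n\ge v_0\log(v_0C_T).$$
For large $T$, we can therefore choose $0=n_0<n_1<n_2<T$ so that each of the three resulting intervals has $\sum g_i\ge\Lambda=c\log\log T$.

Put $K_0=T$ and $K_{i+1}=\lceil2\log_2K_i\rceil$. For $i=0,1$, apply (8) and (9) with $\sigma=1/\log_2K_i$ to obtain
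$$\chi(n_{i+1},K_{i+1})\le8\chi(n_i,K_i)+32/\Lambda.$$
Thus $\chi(n_2,K_2)\le288/\Lambda$. Finally, apply (8) to the last interval with $\sigma=\frac12$:
$$\mathsf E[1-R_T]\le(576+4\sqrt{K_2})/\Lambda=O\big((\log\log T)^{-1/2}\big).$$
The result follows from (5). ∎

Once the filter is known to be stable, a renewal inequality improves the rate. Its proof is in Appendix B.

**Lemma 7.** *For $m,n\ge0$ and $k\ge1$,*
$$\delta(m+n)\le v_n+\sum_{i=0}^{n-1}u_i\,\delta(n-1-i),\qquad\text{where }u_i=2\Big(\frac{\delta(m)}{v_{k-1}}\,v_i+v_{i+k}\Big).$$

**Proof of Theorem 3(3).** Suppose $v_i\le C(i+1)^{-\alpha}$ with $\alpha>1$. Then $C_T$ grows linearly, so $\delta(m)\to0$ by part (1). Choose $k$, and then $m$, such that $\delta(m)\le v_{k-1}$ and $\sum_iu_i\le4^{-\alpha}/2$. In particular $u_i\le4v_i$. Summing Lemma 7 over finite ranges of $n$ shows that
$$S:=\sum_n\delta(n)\le2\Big(m+\sum_nv_n\Big)<\infty.$$

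Let $\Gamma_j=\max_{i\le j}(i+1)^\alpha\delta(i)$. For $n>m$, split the sum in Lemma 7 at $n/2$. For $i\le n/2$, use $\delta(n-1-i)\le\Gamma_{m+n}(n/2)^{-\alpha}$. For $i>n/2$, use $u_i\le4C(n/2)^{-\alpha}$. Since $m+n+1\le2n$,
$$(m+n+1)^\alpha\delta(m+n)\le4^\alpha C(1+4S)+\tfrac12\Gamma_{m+n}.$$
Hence $\Gamma_j$ is bounded.

If $v_i$ decays exponentially, choose $k,m$ with $\sum_i u_i\le\frac12$. Then choose $z>1$ such that $\sum_i v_iz^i<\infty$ and $z^{m+1}\sum_i u_iz^i<1$. Multiplying Lemma 7 by $z^{m+n}$ and summing over finite ranges gives $\sum_n z^n\delta(n)<\infty$. ∎

## 6. Environments in Which No Window Suffices

Let $\mathcal X=\{0,1\}^{\mathbb N}$, a copy of the Cantor set, with coordinatewise addition modulo $2$. The marks $X_1,X_2,\dots$ are independent and uniform, so $N_t=0$. The history is $h_n=(X_n,X_{n-1},\dots)$, and we start with $X_i=0$ for $i\le0$.

A *link process* is a sequence of discrete random variables $\zeta_1,\zeta_2,\dots$, independent of the marks. The first $n$ of them determine a finite set $E_n$ of *links*, which are pairs of integers less than $n$.

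Fix $\rho\in(0,\frac12]$ and disjoint sets $I_n\subset\mathbb N$ with $|I_n|=n+1$. The state $s_{n+1}$ consists of:

- the time $n+1$ and the variables $\zeta_1,\dots,\zeta_{n+1}$;
- the sums $X_i+X_{i'}$ for the newest links $\{i,i'\}\in E_{n+1}$ only;
- a fresh query $j_{n+1}$, uniform on $I_{n+1}$;
- an answer, which is the bit $X_{n-1}(j_n)$ with probability $\rho$ and is blank otherwise.

The actions are $0$ and $1$, and they do not affect the dynamics. The reward is $1$ if the answer equals $a_n$, and $0$ otherwise.

The influence of the mark of age $t$ on this transition is at most
$$\mathsf P(n-t\text{ is an endpoint in }E_{n+1}\mid\zeta_1,\dots,\zeta_n)+\rho\,\mathbf 1_{\{t=1\}}.\tag{10}$$
Assumption (A3) holds if $\mathsf P(E_{n+1}=\emptyset\mid\zeta_1,\dots,\zeta_n)$ is bounded away from zero.

**Lemma 8.** *Suppose that*

*(a) for every $n\ge2$, with probability at least $\theta$, a path of links in $E_1\cup\dots\cup E_n$ joins $n-1$ to a nonpositive integer;*

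*(b) the probability that $E_n$ has a nonpositive endpoint tends to zero.*

*Then $\mathcal L_T\ge\rho\theta/(2(1-\gamma))$ for every $T$.*

*Proof.* An agent that remembers all states can compute $X_{n-1}$ on the event in (a), by adding the sums along the path. If it guesses at random otherwise, it earns $\mathsf Er_n\ge\rho(1+\theta)/2$.

Now consider a $T$-window policy at a large time $n$. Let $U$ consist of its fresh randomness and the states $s_{n-T},\dots,s_n$, with the query $j_n$ removed. Let $B$ be the event that no link in $E_{n-T},\dots,E_n$ has a nonpositive endpoint. It is determined by $U$, and $\mathsf P(B)\to1$ by (b).

Take $z\in\mathcal X$ supported on $I_n$, and add $z$ to every $X_i$ with $i\ge1$. This preserves the law of the marks. On $B$ it also preserves $U$, because the displayed sums are unchanged and the displayed answers concern other coordinates. Hence, given $U$ and on $B$, the restriction $\xi$ of $X_{n-1}$ to $I_n$ is uniform.

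Given $U$, each of the $2^T$ sequences of previous actions determines a vector of guesses, one for each possible query. The query is independent of $U$, $\xi$ and the previous actions. The success probability is therefore at most the expected fraction of coordinates on which the best of these vectors agrees with $\xi$. Hoeffding's maximal inequality gives
$$\mathsf P\big(a_n=X_{n-1}(j_n)\big)\le\frac12+\sqrt{\frac{T\log2}{2|I_n|}}+\mathsf P(B^c).\tag{11}$$
This holds however the earlier actions were chosen. So $\limsup_n\mathsf Er_n\le\rho/2$. Let the switching time in the definition of $\mathcal L_T$ tend to infinity. ∎

If the agent also carries $m$ bits of memory from one step to the next, the only change is that $T$ becomes $T+m$ under the square root in (11).

**Proof of Theorem 2(3).** Take $\rho=\frac12$ and the probabilities $p_t$ of Theorem 1. Put $\{n-t,n\}$ in $E_{n+1}$ with probability $p_t$, independently for all $n\ge0$ and $t\ge1$.

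By (10), assumption (A1) holds with $M_t=\min\{1,\beta t^{-2}\}$. Assumption (A3) holds because $\prod_t(1-p_t)>0$, and (b) holds because $\sum_tp_t<\infty$.

Let $\theta>0$ be the probability in Theorem 1. After reflection and translation, that theorem gives an infinite decreasing path from $n-1$ with probability $\theta$. Up to its first nonpositive vertex, the path uses only links in $E_1\cup\dots\cup E_n$. So (a) holds, and Lemma 8 applies. ∎

## 7. Remarks on the Strength of the Influence

Assumption (A3) cannot be dropped. If $E_{n+1}$ always consists of the single link $\{n-1,n\}$, then Lemma 8 applies with $\theta=1$, although $M_t=0$ for $t\ge2$.

The example for Theorem 2(3) has a strong influence at ages $0$ and $1$. With slower decay, this is unnecessary.

**Theorem 9.** *Let $1<p<(1+\sqrt5)/2$ and $0<\varepsilon\le1$. There is an environment satisfying (A1)–(A3), with $N_t=0$ and $M_t=\varepsilon(t+1)^{-p}$, for which $\inf_T\mathcal L_T>0$.*

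*Proof.* Since $p(p-1)<1$, we can choose $\nu$ with $p-1<\nu<1/p$. Put $k_l=\lceil2^{\nu l}\rceil$ and $f_l=l2^{-l}$. Choose $l_0\ge1$ such that
$$\sum_{l\ge l_0}f_l\Big(k_l^p+\frac{(6\cdot2^l)^p}{k_{l+1}}\Big)\le\frac\varepsilon2.\tag{12}$$
This is possible because the choice of $\nu$ makes the series converge. Set $\rho=\varepsilon2^{-p-1}$.

Divide the times $n\ge0$ into consecutive level-$l$ blocks of length $2^l$. At each time $n$, each level $l\ge l_0$ *fires* independently with probability $f_l$. The *segment* of this firing is $\{n-k_l+1,\dots,n\}$. The firing adds links to $E_{n+1}$ that join every point of its segment to one *anchor*, chosen as follows.

- If $n<2^{l+1}$, the anchor is uniform on $\{-k_{l+1}+1,\dots,0\}$.
- Otherwise, consider the level-$(l+1)$ block preceding the one that contains $n$. The anchor is uniform on the segment of the first level-$(l+1)$ firing in that block. If there is no such firing, no links are added.

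The variable $\zeta_{n+1}$ records the firings at time $n$ and their anchors.

The anchor of a level-$l$ firing has age less than $6\cdot2^l$. So the probability in (10) is at most
$$\sum_{l:\,k_l\ge t+1}f_l+\sum_{l:\,6\cdot2^l\ge t+1}\frac{f_l}{k_{l+1}}\le\frac\varepsilon2(t+1)^{-p},$$
by (12). This proves (A1). No level fires with probability at least $\frac12$, which proves (A3). A nonpositive endpoint in $E_{n+1}$ requires a firing with $6\cdot2^l>n$, which proves (b).

For (a), suppose that level $l_0$ fires at time $n-1$, and follow the anchors upwards through the levels. The times decrease and the levels increase, so we reach a nonpositive anchor unless a required block contains no firing. The levels are independent, so this failure occurs at level $l$ with probability at most $(1-f_l)^{2^l}\le e^{-l}$. Hence (a) holds with $\theta=f_{l_0}/2$. ∎

The next result shows that the polynomial rate in Theorem 2(2) is optimal, also for weak influence.

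**Proposition 10.** *Let $p>2$, $0<\varepsilon\le\frac12$, $M_t=\varepsilon(t+1)^{-p}$ and $N_t=0$. For each $T\ge1$, some environment with these bounds has $\mathcal L_T\ge\varepsilon TM_{2T}/4$.*

*Proof.* Since $\sum_t M_t<1$, assumption (A3) holds uniformly in $T$. Let the marks be independent and uniform on $\{0,1\}^{8T}$. The states $s_1,\dots,s_T$ display a common uniform key $\xi\in\{0,1\}^{8T}$, which later states omit. On leaving $s_n$ for $1\le n\le T$, the pair $(n,X_n+\xi)$ is appended with probability $\varepsilon$ to a list kept in the state.

At time $2T+1$, the state displays a uniform coordinate $j$. The next transition selects at most one entry of the list, each with probability $M_{2T}$. If it selects $(n,z)$, it displays the bit $(z+X_n)(j)$, which equals $\xi(j)$. The only reward is $1$ for having guessed this bit. The selected mark has age at most $2T$, so (A1) holds.

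An agent that remembers the key earns $\varepsilon TM_{2T}$ in expectation. The states in the window at time $2T+1$ are independent of $\xi$. As in (11), given the list, a window policy guesses correctly with probability at most $\frac12+\sqrt{(\log2)/16}<\frac34$. ∎

## 8. Related Work

The closest control result is that of Leon and Kara (2026), who study $s'=f(s,a,x')$ driven by a hidden noise process of infinite order. They assume sensitivities at most $C\rho^t$ with $2C\rho/(1-\rho)^2<1$, and obtain a filter error that decays exponentially in $\sqrt T$. Our proofs of Theorem 3 and Lemma 4 use only (2). They need neither the product form of $P_h$ nor the finiteness of the history. They therefore cover that model, give an exponential rate there, and replace the smallness condition by overlap. For hidden Markov models, related contraction arguments appear in Boyen and Koller (1998) and McDonald and Yüksel (2020).

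The closest threshold result is that of Johansson, Öberg and Pollicott (2019), for uncontrolled chains on finite alphabets. Under the condition of Berbee (1987) on the variations of the *logarithm* of the kernel, they prove that conditional laws are continuous in the whole observation sequence. They also show that this condition is optimal within a constant factor, by exhibiting a discontinuity at an exceptional observation sequence. Their positive conclusion is uniform in the observations, whereas ours holds in expectation and requires only total variation bounds. Our counterexample operates on typical trajectories and identifies the constant.

Several tools are borrowed. The series $C_T$ goes back to Harris (1955) and Berbee (1987). Random memory depths and the chain $D_i$ come from Kalikow (1990) and Comets, Fernández and Ferrari (2002). Lemma 5 combines their decomposition with the contraction principle for divergences of Cohen et al. (1993). The submartingale in (7) is in the spirit of the fidelity submartingale of Rouchon (2011).

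Hiding a bit behind parities is the mechanism of the classical filtering counterexample of Kaijser (1975). Rebeschini and van Handel (2015) use noisy parities to obtain a phase transition in spatial filtering. The critical role of $\beta/t^2$ in percolation is due to Newman and Schulman (1986) and Aizenman and Newman (1986).

## 9. Outlook

When the events are observed, any summable influence permits finite histories. When they are hidden, the boundary moves to $t^{-2}$, with constant exactly $1$.

Three questions remain open. First, for sufficiently weak influence $\varepsilon(t+1)^{-p}$, windows suffice if $p\ge2$ and can fail if $p<(1+\sqrt5)/2$, but we do not know what happens in between. Second, we do not claim that the rates in Theorem 2(1) are optimal. Third, the examples in Theorems 2(3) and 9 use infinite state and mark spaces, as the model permits, and the threshold may be different for fixed finite spaces.

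## Appendix A. Proof of Lemma 5

Let $\psi$ be a $[0,1]$-valued test function on the output space, and put $\phi=K\psi$. Then $|\phi(h)-\phi(h')|\le\omega_k$ whenever $h|_k=h'|_k$.

We work up to null sets of $(b+b')/2$. Let $\underline\phi_k$ be the conditional essential infimum of $\phi$ given $h|_k$. These functions are nondecreasing in $k$ and satisfy $\underline\phi_k\le\phi\le\underline\phi_k+\omega_k$. Define
$$\ell_{-1}=0,\qquad\ell_k=\min\{\underline\phi_k,\ \ell_{k-1}+\omega_{k-1}-\omega_k\}.$$
By induction, $\ell_k\le\phi\le\ell_k+\omega_k$ and $0\le\ell_k-\ell_{k-1}\le\omega_{k-1}-\omega_k$. Therefore
$$\phi=\sum_{k\ge0}(\omega_{k-1}-\omega_k)\,\phi_k,\tag{13}$$
where $\phi_k$ is a $[0,1]$-valued function of $h|_k$. The weights sum to $1$. Integrating (13) against $b-b'$ and taking the supremum over $\psi$ proves the first inequality.

For $c>0$, put
$$O_c(\mu,\nu)=\int\min\{d\mu,c\,d\nu\}=\inf_{0\le\psi\le1}\{\mu\psi+c\,\nu(1-\psi)\}.$$
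By (13),
$$O_c(bK,b'K)\ge\sum_{k\ge0}(\omega_{k-1}-\omega_k)\,O_c(b|_k,b'|_k).$$
The second inequality follows by integrating over $c$, using the identity
$$x^{1-\sigma}y^\sigma=\sigma(1-\sigma)\int_0^\infty\min\{x,cy\}\,c^{-1-\sigma}\,dc.$$
∎

## Appendix B. Proof of Lemma 7

Fix $s_0,b_0,b'_0$ and a policy, and put $\Delta=\mathsf{TV}(b_0|_k,b'_0|_k)$. We first prove that
$$\mathsf E\,d(b_n,b'_n)\le v_n+2\sum_{i<n}(\Delta v_i+v_{i+k})\,\delta(n-1-i).\tag{14}$$

Both filters are defined at every observed trajectory $y$ of length $n$. Denote their values by $b_n[y]$ and $b'_n[y]$. For each $j\ge1$, choose a jointly measurable function $\phi_j(y,h|_j)\in[0,1]$ whose integral against $b_n[y]-b'_n[y]$ equals $\mathsf{TV}(b_n[y]|_j,b'_n[y]|_j)$. Set
$$\phi=\sum_{j\ge1}\lambda_j\phi_j,\qquad\Phi(y,h)=\phi(y,h)-\int\phi(y,\cdot)\,db'_n[y].$$
In the system started from $b_0$, the mean of $\Phi(y_n,h_n)$ is $\mathsf E\,d(b_n,b'_n)$. In the system started from $b'_0$, its mean is zero. It remains to bound the difference of these means.

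Couple the initial histories so that their $k$ newest marks differ with probability $\Delta$. As long as all new states and marks agree, use the same action in both systems and couple the next transition maximally. Let $\tau\ge1$ be the first time at which a new state or mark differs, and run the systems independently afterwards. By (2),
$$\mathsf P(\tau=i+1)\le\Delta v_i+v_{i+k}.$$

On $\{\tau>n\}$, the observed trajectories and the $n$ newest marks agree. The two values of $\Phi$ then differ by at most $\sum_{j>n}\lambda_j=v_n$.

On $\{\tau=i+1\}$ with $i<n$, condition on both systems up to time $i+1$, including their hidden histories. Each system then continues from a known history. For either one, let $\tilde b$ be its correct filter after the remaining $n-1-i$ steps. The conditional mean of its value of $\Phi$ is
$$\mathsf E\int\phi(y_n,\cdot)\,d\big(\tilde b-b'_n[y_n]\big).$$
Its absolute value is at most $\mathsf E\,d(\tilde b,b'_n[y_n])\le\delta(n-1-i)$. Adding the contributions of the two systems proves (14).

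Finally, apply (14) from time $m$, conditionally on $y_m$. Since $\mathsf{TV}(b|_j,b'|_j)$ is nondecreasing in $j$, we have $d(b,b')\ge v_{k-1}\mathsf{TV}(b|_k,b'|_k)$. Hence the resulting $\Delta$ has mean at most $\delta(m)/v_{k-1}$, and the lemma follows. ∎
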